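# Security Runway without a Price Oracle: Optimal Pro-Rata Reserve Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof-of-stake protocol that subsidizes validators from a finite reserve must pay more tokens when the token is cheap, yet the token price is not recorded on the chain. We determine how much reserve this lack of information costs. We use the model of Penna and Schneider, with $N\ge2$ identical myopic validators and quadratic costs, modified so that supply may exceed demand. Policies are deterministic, may depend on the whole on-chain history, and share rewards pro rata. They must meet a security target in every pure equilibrium.

Over $T$ dates with bounded total token cost, the worst-case reserve requirement is exactly $c_T$ times that of a protocol that observes price and demand. The factor $c_T$ satisfies an explicit recursion and has order $T^{2/(N+1)}$. Policies whose subsidy never falls with participation, including fixed-rate release, need a factor of at least $T$. The optimal reward curve has a closed form. We also find the exact long-run factor when price drops are bounded, and an integral test for when a finite reserve can guarantee security forever. The finite-horizon guarantee extends to open-loop equilibria of forward-looking validators.

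**Keywords:** Blockchain, Proof-of-Stake, Reserve, Oracle, Mechanism Design, Competitive Analysis

## 1 Introduction

A young proof-of-stake chain earns too little in fees to pay for its security, so it draws on a reserve of its own tokens. Penna and Schneider [1] showed that the adequacy of this reserve depends on the state of the market. For a fixed release rate, they computed the balance needed at each token price and demand level. They left open the design problem of choosing payouts as a function of reserve, price and demand, subject to incentive and credibility constraints.

Two of these three inputs are not available to a protocol. The ledger records participation and token transfers, but not what a token is worth. A price oracle can supply that number, at the cost of making the chain's security budget depend on an outside party.

The validators do know the price, and their participation reflects it. A protocol can offer a large reward at the target level of participation and reduce it as participation rises. After a crash, validators supply little more than the target and collect the large reward. In good times they compete it away, and the tokens stay in the reserve.

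Market power limits this approach. If the total reward falls faster than $s^{-(N-1)}$ in total participation $s$, each of $N$ equal validators prefers to withhold. A small payout therefore requires participation well above the target, and that extra participation must be paid for. This leads to our question:

> *How large a reserve does a protocol need to guarantee security when it sees only its own ledger, and how should it release that reserve?*

**Our Contribution.** We answer this question for deterministic pro-rata policies and $N\ge2$ identical myopic validators with quadratic costs. Supply may exceed demand, and security must hold in every pure equilibrium. Put $n=(N+1)/2$ and define

$$
G(c)=\int_0^\infty e^{-x}\Big(1+\frac{cx}{n}\Big)^{n-1}dx,\qquad c_0=0,\qquad c_{k+1}=c_k+\frac1{G(c_k)}. \tag{1}
$$

The *need* at a date is the number of tokens that a protocol knowing the price would have to pay.

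1. We solve the design problem with oracles, path by path (Proposition 9). A transition of $T$ dates with total need at most $D$ has worst-case reserve requirement $D$.
2. Without oracles, the requirement is exactly $c_TD$ (Theorem 10). Above the target, the optimal reward is proportional to $G(c/s^2)$ for a suitable $c$, up to an arbitrarily small bonus. Learning each price one date late does not lower the requirement.
3. We have $c_T=\Theta(T^{2/(N+1)})$ uniformly in $N$, and $c_T\to1$ when $N\to\infty$ with $\log T=o(N)$ (Corollary 11). A subsidy that never falls with participation requires at least $TD$, however many validators there are (Proposition 12).
4. If the price falls by at most a factor $K$ per date, the exact long-run factor is $\min_{c\ge0}\{c+K/G(c)\}$ (Theorem 15).
5. Over an infinite horizon, an integral test decides whether a finite reserve suffices (Theorem 16). In particular, a bound on the sum of the $p$-th powers of the needs is enough exactly when $p<(N-1)/(N+1)$.
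6. In the finite-horizon game with forward-looking validators, the guarantee in item 2 holds in every pure open-loop equilibrium. With just over twice that reserve, a stationary curve has an explicit secure equilibrium for all discount factors (Proposition 17).

**Related Literature.** The closest work is [1], from which we take the validator game and the hand-off problem. Kiayias, Lazos and Schlegel [2] study optimal token supply and its implementation with oracles. Kiayias, Lazos and Penna [3] treat on-chain implementability as a design goal and adjust rewards using information about the next round's service value. Stake-dependent reward curves are already common in practice, and we do not claim that idea. Chen, Papadimitriou and Roughgarden [4] justify proportional sharing by resistance to splitting and merging.

Johnson et al. [5] show that the equilibrium of a concave pro-rata game with reward $W$ maximizes $s^{N-1}W(s)$. A related function is the ordinal potential of Monderer and Shapley [6] for Cournot games with linear costs. Our Lemma 3 adapts this idea to quadratic costs and nonconcave, discontinuous rewards. Mazorra and Della Penna [7] design pro-rata curves for Sybil-proof distribution of a prize, and Garimidi, Neuder and Roughgarden [8] study procurement through Tullock contests.

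Our lower bounds use the envelope argument of regulation under unknown costs [9]. They also use concave majorants, as do Bergemann, Heumann and Morris [10] in computing an optimal surplus ratio for procurement from one seller.

**Contribution Relative to the Literature.** The threshold in [1] evaluates a given policy. We optimize over policies and prove matching lower bounds. Unlike the procurement problems above, ours has a quantity that must be met at every date and one budget shared across dates. To our knowledge, no earlier work determines the reserve cost of operating without a price oracle, even up to constant factors.

## 2 Model

Time is discrete. The state at date $t$ consists of a token price $P_t>0$ and a demand level $\xi_t>0$, both exogenous. A *path* is a finite or infinite sequence of states. The reserve $R_t\ge0$ is held in tokens.

### 2.1 Validators and Fees

There are $N\ge2$ validators, who observe the current state. Validator $i$ supplies $a_i\ge0$ at a cost of $\kappa a_i^2/2$ in the external numeraire, where $\kappa>0$. Total participation is $s=\sum_i a_i$. We choose units so that the security target is $1$, and call a profile *secure* if $s\ge1$. Fee revenue in tokens is

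$$
F_t(s)=\frac{s\,(\xi_t-\beta s)_+}{P_t},\qquad \beta>0.
$$

Throughout, we write

$$
n=\frac{N+1}{2},\qquad q=\frac{N-1}{N+1}=\frac{n-1}{n},\qquad y_t=\frac{\kappa}{(N+1)P_t}.
$$

We call $y_t$ the *need*. Proposition 9 justifies the name. A state is *quiet* if $\xi_t=\beta$, so that secure profiles earn no fees. Our oracle-free lower bounds use only quiet states.

In [1], fees are kept nonnegative by the constraint $a_i\le\xi_t/(N\beta)$. We instead let the fee fall to zero when supply exceeds demand. This change matters. Under the constraint, a quiet state has only one secure profile, so a secure chain would look the same at every price.

### 2.2 Reserve Policies

**Definition 1 (Policy).** At each date, a policy deterministically posts an upper semicontinuous function $W_t(s,F)$ with $0\le W_t(s,F)\le R_t+F$. Validator $i$ receives the fraction $a_i/s$ of $W_t(s,F_t(s))$, and nothing is paid if $s=0$. The reserve becomes

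$$
R_{t+1}=R_t+F_t(s)-W_t(s,F_t(s)).
$$

We call $R_t-R_{t+1}$ the *drain*. A policy is *oracle-free* if its choice of $W_t$ depends only on past actions, token fees and balances. It is *informed* if it may also use current and past states.

The rule in [1] is $W_t(s,F)=(1-\theta)F+\rho R_t$. Definition 1 includes every adaptive choice of $(\theta,\rho)$, and also lets the subsidy depend on current participation.

### 2.3 Equilibrium and Reserve Requirements

A *curve* is a bounded upper semicontinuous function $W:(0,\infty)\to[0,\infty)$. In a given state, the posted function induces the curve $W(s)=W_t(s,F_t(s))$. Validator $i$'s payoff, measured in tokens, is

$$
u_i(a)=\frac{a_i}{s}W(s)-n\,y\,a_i^2,\qquad u_i(0)=0. \tag{2}
$$

Until Section 6, validators are myopic, as in the baseline model of [1]. An *equilibrium* is a pure Nash equilibrium of (2), symmetric or not.

**Definition 2 (Reserve requirement).** A policy *secures* a path from $R_0$ if every date is secure, whichever equilibrium is played at each date. The *requirement* of a set of paths is the infimum of the balances $R_0$ from which a single oracle-free policy secures all of them.

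The lower bounds use the fact that all equilibria must be acceptable. For policies with a unique equilibrium, this is no additional restriction.

## 3 Static Analysis of Reward Curves

This section determines how cheaply one date can be secured when the policy knows only an upper bound on the need.

### 3.1 Existence and Revelation

The first lemma finds an equilibrium of any curve by solving a one-dimensional problem.

**Lemma 3 (Potential).** *For every curve $W$ and need $y>0$, the function*

$$
\Psi(s)=s^{N-1}W(s)-y\,s^{N+1},\qquad \Psi(0)=0,
$$

*attains its maximum on $[0,\infty)$. If $s$ is any maximizer, then $a_i=s/N$ is an equilibrium.*

*Proof.* The function is upper semicontinuous and tends to $-\infty$, so it has a maximum $U\ge0$. Thus $W(z)\le Uz^{1-N}+yz^2$ for all $z>0$.

Let $s>0$ be a maximizer and put $A=(N-1)s/N$. A validator who supplies $a$ against the others' total $A$ earns at most

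$$
U\frac{a}{(a+A)^N}+y\big(aA-(n-1)a^2\big),
$$

with equality at $a=s/N$. Both terms are maximized at $a=A/(N-1)=s/N$.

If $s=0$ is a maximizer, then $U=0$, and a lone participant earns at most $(1-n)ya^2\le0$. ∎

Define the *revealed need* of a curve, using right derivatives, by

$$
m_W(s)=\frac{(s^{N-1}W(s))'}{(N+1)s^N}.
$$

It is linear in $W$. It equals $1$ where $W(s)=s^2$, and $q/s^2$ where $W(s)=1$.

**Lemma 4 (Revelation).** *Suppose an equilibrium has total $s>0$, with $W(s)>0$ and $W$ right-differentiable at $s$. Then $m_W(s)\le y$. If $W$ is differentiable at $s$, the equilibrium is symmetric and $m_W(s)=y$. The zero profile is not an equilibrium if $\liminf_{z\downarrow0}W(z)/z>0$.*

*Proof.* Let $p(s)=W(s)/s$. The right derivative of $u_i$ in $a_i$ is $\ell(a_i)$, where

$$
\ell(a)=p(s)+a\big(p'(s)-2ny\big).
$$

This function is affine, and $\ell(0)>0$. Some validator has $a_i\le s/N$, and equilibrium gives $\ell(a_i)\le0$. Hence

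$$
0\ge\ell(s/N)=\frac{N+1}{N}\,s\,\big(m_W(s)-y\big).
$$

No validator is inactive, since $\ell(0)>0$. If $W$ is differentiable, every $a_i$ therefore equals the unique zero of $\ell$. For the last claim, a small positive supply is profitable. ∎

**Example 5 (Fees alone).** For the curve $F=F_t$, we have $m_F(s)=\frac y\kappa\big(N\xi/s-(N+1)\beta\big)$ when $s<\xi/\beta$, and $m_F(s)=0$ otherwise. Put $\xi^{\rm FO}=(\kappa+(N+1)\beta)/N$. Then

$$
m_F(s)\ge-\frac{\beta y}{\kappa},\qquad\text{and}\qquad m_F(s)\le y\ \Longrightarrow\ s\ge\frac{\xi}{\xi^{\rm FO}}. \tag{3}
$$

By Lemma 4, passing all fees to validators is secure whenever $\xi\ge\xi^{\rm FO}$. This is the fee-only cutoff of [1] for $\theta=0$.

### 3.2 The Payout Frontier

For $c\ge0$, define

$$
g_c(s)=\begin{cases}s^2,&0<s\le1,\\[2pt] G(c/s^2)/G(c),&s\ge1,\end{cases}
$$

and write $m_c=m_{g_c}$. Above the target, this curve is an affine function of the need it reveals.

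**Lemma 6.** *The function $c+1/G(c)$ is nondecreasing and at least $1$. The function $m_c$ is positive and nonincreasing, and equals $1$ on $(0,1)$. Moreover,*

$$
g_c(s)\le c\,m_c(s)+\frac1{G(c)},\qquad\text{with equality for }s\ge1. \tag{4}
$$

Suppose the protocol is willing to pay $c$ times the actual need plus a fixed charge. The next theorem finds the smallest possible charge.

**Theorem 7 (Exact payout frontier).** *Let $c\ge0$ and $D>0$.*

1. *For $\eta>0$ and any need $y\le D$, every equilibrium of the curve $D(g_c+\eta)$ is secure, satisfies $Dm_c(s)\le y$, and pays at most $cy+D/G(c)+\eta D$.*
2. *For every posted function $W_t$ and every $b<D/G(c)$, some quiet state with need $y\le D$ has an equilibrium that is insecure or drains more than $cy+b$.*

The curve $g_c$ can have a kink at the target, where different needs produce the same participation. The kink can be removed at arbitrarily small cost.

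**Lemma 8 (Unique implementation).** *Let $c'>c\ge0$ and $b'>1/G(c)$. There is a curve $\tilde g\le c'+b'$ such that, for $0<y\le D$, the curve $D\tilde g$ has exactly one equilibrium. This equilibrium is secure, satisfies $y=Dm_{\tilde g}(s)$, and pays at most $c'y+b'D$.*

## 4 Security Runway with a Deadline

Let $\mathcal D(T,D)$ be the set of paths of length $T\ge1$ with $\sum_{t<T}y_t\le D$ and arbitrary demand. If demand stays above $\xi^{\rm FO}$ from date $T$ on, fees provide security thereafter. Securing $\mathcal D(T,D)$ therefore guarantees a hand-off that is due by date $T$.

### 4.1 The Informed Benchmark

With oracles, one policy is optimal on all paths at once, up to arbitrarily small slack.

**Proposition 9 (Runway with oracles).** *For a path of length $T$, put*

$$
d_t=\min_{s\ge1}\{y_ts^2-F_t(s)\},\qquad R^{\rm inf}=\max_{0\le k\le T}\sum_{t<k}d_t.
$$

*No policy secures the path from $R_0<R^{\rm inf}$, even if it knows the path in advance. For each $\eta>0$, one informed policy secures every path for which $R_0\ge R^{\rm inf}+T\eta$.*

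We have $d_t\le y_t$, with equality in quiet states. Thus the infimum reserve with which an informed policy secures $\mathcal D(T,D)$ is $D$.

### 4.2 The Oracle-Free Requirement

Fix $\eta>0$. Our policy keeps an estimate $D_t$ of the remaining need, starting from $D_0=R_0/(c_T+T\eta)$. At date $t$ it sets $c=c_{T-t-1}$, retains all fees, and uses

$$
W_t(s,F)=D_t\big(g_c(s)+\eta\big),\qquad D_{t+1}=D_t\big(1-m_c(\max\{s_t,1\})\big). \tag{5}
$$

The update subtracts the need that participation has revealed. The policy does not use $\kappa$, $\beta$ or $D$.

**Theorem 10 (Exact reserve requirement).** *For all $N\ge2$, $T\ge1$ and $D>0$, the requirement of $\mathcal D(T,D)$ is $c_TD$. More precisely:*

1. *Policy (5) is feasible and secures every path of length $T$ with $(c_T+T\eta)\sum_{t<T}y_t\le R_0$.*
2. *If $R_0<c_TD$, no oracle-free policy secures $\mathcal D(T,D)$. This remains true if the policy is told each state at the end of its date.*

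The next result describes how competition reduces the factor $c_T$.

**Corollary 11 (Growth of the factor).**

1. *For all $N\ge2$ and $T\ge1$, we have $\frac23\,T^{2/(N+1)}\le c_T\le 6\,T^{2/(N+1)}$.*
2. *For fixed $N$ and $T\to\infty$, we have $c_T\sim n\,(T/\Gamma(n))^{1/n}$.*
3. *If $N\to\infty$ and $(\ln T)/n\to\lambda<\infty$, then $c_T$ converges to the solution $c\ge1$ of $\ln c+1/c-1=\lambda$. For $\lambda=0$, the limit is $1$.*

Call a policy *monotone* if $W_t(s,0)$ is always nondecreasing on $s\ge1$. The rule of [1] is monotone, even when $(\theta,\rho)$ adapts to the on-chain history.

**Proposition 12 (Monotone policies).** *No monotone oracle-free policy secures $\mathcal D(T,D)$ from $R_0<TD$.*

**Example 13.** For $N=3$, we have $G(c)=1+c/2$, so $c_1=1$, $c_2=5/3$ and $c_T\sim2\sqrt T$. Now take $N=49$ and $T=1460$, which is twenty years of five-day epochs. Inequalities (9) and (10) below, with $c=3$, give $c_T<3.1$. A monotone policy needs a factor of at least $1460$ for the same worst-case guarantee.

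**Remark 14 (Heterogeneous validators).** Theorem 10(1) uses only the first and last claims of Lemma 4. These remain valid in any finite population in which at least $N$ validators have differentiable costs with marginal cost at most $\kappa a$. Indeed, one of those validators supplies at most $s/N$, and its marginal payoff is at least $\ell(a_i)$. The guarantee thus holds in every pure equilibrium of such a population.

## 5 Security Runway without a Deadline

### 5.1 Bounded Price Drops

Theorem 10 allows a single crash to account for almost the entire need. We now restrict the size of crashes and drop the bound on the horizon.

For $K>1$, let $\mathcal C(K,D)$ contain all finite paths with $\sum_ty_t\le D$ and $y_t\le Ky_{t-1}$. The latter condition says that $P_t\ge P_{t-1}/K$. The initial need is known and normalized to $y_{-1}=1$.

**Theorem 15 (Exact factor under bounded drops).** *If $R(K,D)$ is the requirement of $\mathcal C(K,D)$, then*

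$$
\lim_{D\to\infty}\frac{R(K,D)}{D}=C(K):=\min_{c\ge0}\Big\{c+\frac{K}{G(c)}\Big\}.
$$

The policy reads the previous need from participation and prepares for $K$ times that amount. For integer $K$, inequality (9) gives $c_K\le C(K)\le2c_K$. The largest crash thus takes over the role of the horizon.

### 5.2 Perpetual Security

Let $\phi:[0,1]\to[0,1]$ be an increasing continuous bijection, extended by $\phi(y)=1$ for $y>1$. Give date $t$ the weight

$$
w_t=\min\Big\{\phi(y_t),\ \big(\xi^{\rm FO}/\xi_t\big)^{N-1}\Big\}.
$$

The weight is small when either price or demand is high. Let $\mathcal V(\phi,L)$ contain the infinite paths with $\sum_tw_t\le L$ and with $y_t\le1$ whenever $\xi_t<\xi^{\rm FO}$. Demand may enter and leave the fee-only region any number of times.

**Theorem 16 (Integral test).** *For $L\ge2$, the requirement of $\mathcal V(\phi,L)$ is finite if and only if*

$$
I=\int_0^1\phi(y)^{-(N+1)/(N-1)}\,dy<\infty.
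$$

*In that case, $R_0=(1+\beta/\kappa)(I+1/q)(L+1)$ suffices, using a stationary policy that passes on all fees and adds a subsidy depending only on participation.*

For $\phi(y)=y^p$, the condition is $p<(N-1)/(N+1)$. In particular, bounded total need is enough for an informed protocol, but no finite reserve makes it enough for an oracle-free one.

## 6 Forward-Looking Validators

A policy that learns from participation may reward validators for withholding today in order to raise tomorrow's payout. Under policy (5), withholding can only lower the scale of later curves.

Suppose the state process has finitely many paths, all in $\mathcal D(T,D)$ and all of positive probability. Validator $i$ maximizes $\mathbb E\sum_{t<T}\delta_i^tP_tu_{i,t}$, where $\delta_i\in(0,1]$. A strategy is *open-loop* if its actions depend only on current and past prices and demands.

**Proposition 17.** *The following statements hold for every such process and all discount factors.*

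1. *If $R_0\ge(c_T+T\eta)D$, every pure open-loop Nash equilibrium under policy (5) is secure at all dates.*
2. *If $R_0>2c_TD$, there is a curve $W$, independent of the process and the discount factors, with a unique and secure equilibrium at every need $y\le D$. Playing this equilibrium at each date is a Nash equilibrium of the dynamic game under the policy $W_t=\min\{W(s),R_t\}$.*
3. *If the protocol in part 2 may overdraw the reserve and always pays $W(s)$, this play is the unique pure subgame-perfect equilibrium. It never uses the overdraft.*

Part 1 does not assert that an equilibrium exists. Under a strict reserve constraint, we make no claim about all subgame-perfect equilibria.

## 7 Conclusion and Future Work

In this model, competition among validators can replace a price oracle, and its effectiveness can be computed exactly. Over $T$ dates, the worst-case cost of doing without the oracle is the factor $c_T$. Logarithmically many independent validators make this factor constant. The benefit requires a subsidy that falls as participation rises, so adapting a release rate to past data is not enough.

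The main open issue is collusion. A coalition of all validators can gain by withholding under a falling curve, so $N$ should count independent operators. It would be useful to know whether deferred rewards can give comparable guarantees in all subgame-perfect equilibria. Our lower bounds also rely on dates without fee revenue. When demand is known to keep fees positive, those fees carry information about the price, and the requirement may be smaller.

## A Postponed Proofs

In the lower bounds, an adversary chooses each state after seeing the posted function and then selects an equilibrium. Since policies are deterministic, this produces a fixed path and a fixed equilibrium play on it.

### A.1 Proof of Lemma 6

Let $X,X'$ be independent exponential variables of mean one. Their sum has density $xe^{-x}$, so

$$
G'(c)\le\mathbb E\big[X(1+cX/n)^{n-1}\big]=\mathbb E\big[(1+c(X+X')/n)^{n-1}\big]\le G(c)^2.
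$$

Thus $c+1/G(c)$ is nondecreasing. Its value at zero is $1$.

On $(0,1)$ we have $m_c=1$, and (4) follows. For $c=0$ and $s\ge1$, we have $g_0=1$ and $m_0=q/s^2$, so all claims hold.

For $c>0$, put

$$
H(u)=u^{n-1}G(c/u)=\frac nc\,e^{nu/c}\int_u^\infty w^{n-1}e^{-nw/c}\,dw. \tag{6}
$$

Then $H'=\frac nc(H-u^{n-1})$. For $s\ge1$ and $u=s^2$, we have $s^{N-1}g_c(s)=H(u)/G(c)$ and $s^{N+1}=u^n$. Hence

$$
m_c(s)=\frac{H'(u)}{nu^{n-1}G(c)}=\frac{g_c(s)-1/G(c)}{c}.
$$

This is the equality in (4). Since $G$ is strictly increasing and $G(0)=1$, the expression is positive and decreasing in $s$. At $s=1$ it is at most $1$, because $c+1/G(c)\ge1$. ∎

### A.2 Proof of Theorem 7

*Part 1.* Lemma 4 gives $s>0$ and $D(m_c(s)+\eta q/s^2)\le y\le D$. Thus $m_c(s)<1$, which forces $s\ge1$. The payout bound follows from (4).

For part 2 and the later lower bounds, we need a reduction. It shows that fees at insecure profiles, which may depend on the price, cannot help the policy.

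**Lemma 18.** *Fix $W_t$, and suppose that no quiet state with need at most $D$ has an insecure equilibrium. Define*

$$
Z(v)=v^q\,W_t(v^{1/(N+1)},0)\ \text{ for }v\ge1,\qquad Z(v)=0\ \text{ for }0\le v<1.
$$

*For each $y\in(0,D]$, the function $Z(v)-yv$ has a maximizer. Every maximizer satisfies $v\ge1$ and $Z(v)\ge yv$, and gives an equilibrium of the quiet state with need $y$ whose drain is $Z(v)/v^q\ge y$.*

*Proof.* Write the potential of this state in the variable $v=s^{N+1}$. It is at least $Z(v)-yv$, with equality for $v\ge1$. By Lemma 3 and the hypothesis, all its maximizers lie in $[1,\infty)$. The two functions therefore have the same maximizers. Their maximum is nonnegative, and fees vanish at these points. ∎

*Part 2.* Suppose that all equilibria of quiet states with $y\le D$ are secure and drain at most $cy+b$. We show that $b\ge D/G(c)$. By Lemma 18,

$$
Z(v)\le v^q(cy+b)\quad\text{whenever }0<y\le D\text{ and }v\text{ maximizes }Z(v)-yv. \tag{7}
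$$

Letting $y\downarrow0$ shows that $b\ge0$. If $c=0$, the need $y=D$ gives $b\ge D$, as required. Assume now that $c>0$.

*Step 1: the concave majorant.* Let $\bar Z$ be the least concave majorant of $Z$ on $[0,\infty)$. It satisfies $0\le\bar Z(v)\le R_tv^q$ and is nondecreasing. Let $v_0\ge1$ be a maximizer for $y=D$. A line of slope $D$ supports $\bar Z$ at $v_0$. Therefore $\bar Z(v_0)\ge Dv_0$, and $0\le\bar Z'\le D$ to the right of $v_0$.

*Step 2: a differential inequality.* We claim that, at every point $v>v_0$ of differentiability,

$$
\bar Z(v)\le v^q\big(c\bar Z'(v)+b\big). \tag{8}
$$

First suppose $y=\bar Z'(v)>0$, and let $\Lambda$ be the tangent line at $v$. This line touches $Z$ both in $[0,v]$ and in $[v,\infty)$. To see this, note that $(\Lambda(w)-Z(w))/(1+w)$ is lower semicontinuous and tends to $y$ as $w\to\infty$. If it had no zero on one of the two intervals, it would be bounded away from zero on a slightly larger interval. A small rotation of $\Lambda$ about the new endpoint would then give an affine majorant of $Z$ below $\bar Z(v)$ at $v$, which is impossible.

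The contact points maximize $Z(w)-yw$. By (7), the inequality $\Lambda(w)\le w^q(cy+b)$ holds at both of them. Its right side is concave, so it also holds at $v$.

Now suppose $\bar Z'(v)=0$, so that $\bar Z(v)=\sup Z$. For $y>0$, any maximizer $v_y$ lies in $[0,v]$, and $Z(v_y)\to\sup Z$ as $y\downarrow0$. Taking limits in (7) gives $\bar Z(v)\le v^qb$. This proves (8).

*Step 3: integration.* Put $h(u)=\bar Z(u^n)$ and $u_0=v_0^{1/n}\ge1$. Inequality (8) becomes $h\le\frac cnh'+bu^{n-1}$ almost everywhere on $(u_0,\infty)$. Equivalently,

$$
-\big(h(u)e^{-nu/c}\big)'\le b\,\frac nc\,u^{n-1}e^{-nu/c}.
$$

The function $h$ is locally absolutely continuous and has polynomial growth. Integrating from $u_0$ to infinity and using (6), we obtain

$$
Du_0^n\le h(u_0)\le b\,u_0^{n-1}G(c/u_0).
$$

Hence $D\le Du_0\le bG(c/u_0)\le bG(c)$. ∎

### A.3 Proof of Lemma 8

For small $\eta>0$, define

$$
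\tilde g(s)=\eta+\frac1\eta\int_1^{1+\eta}\lambda^2g_c(s/\lambda)\,d\lambda,\qquad \bar m(s)=\frac1\eta\int_1^{1+\eta}m_c(s/\lambda)\,d\lambda.
$$

The curve $g_c$ is locally Lipschitz and continuously differentiable except at one point. Thus $\tilde g$ is differentiable, and $m_{\tilde g}(s)=\eta q/s^2+\bar m(s)$. This function is strictly decreasing and exceeds $1$ on $(0,1]$.

An equilibrium of $D\tilde g$ exists by Lemma 3. By Lemma 4, it is symmetric and solves $Dm_{\tilde g}(s)=y$. It is therefore unique and secure.

For sufficiently small $\eta$, inequality (4) gives

$$
\tilde g\le\eta+(1+\eta)^2\big(c\bar m+1/G(c)\big)\le c'\bar m+b'.
$$

Both payout bounds follow from $\bar m\le\min\{1,m_{\tilde g}\}$. ∎

### A.4 Proof of Proposition 9

For the lower bound, select a maximizer of the potential at every date. If it is secure, then $\Psi(s)\ge0$ gives $W(s)\ge y_ts^2$, so the drain is at least $d_t$. Since balances are nonnegative, security requires $R_0\ge R^{\rm inf}$.

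For the upper bound, let $s^*$ attain $d_t$. Pay $y_ts^2+\eta$ for $s\le s^*$ and zero for $s>s^*$, truncated at the available funds.

Suppose inductively that the earlier drains were $d_u+\eta$. Then $R_t\ge\max\{0,d_t\}+\eta$. Put $\chi(s)=y_ts^2-F_t(s)$. Since $\chi(s)/s$ is increasing, $\chi(s)\le\max\{0,d_t\}$ for $s\le s^*$. The truncation therefore does not bind.

Lemma 4 excludes equilibria with $s<s^*$. If $s>s^*$, an active validator has negative payoff and would rather leave. Thus every equilibrium has $s=s^*\ge1$ and drains $d_t+\eta$. ∎

### A.5 Proof of Theorem 10

*Upper bound.* Write $k=T-t$, $c=c_{k-1}$ and $m=m_c(\max\{s,1\})\in(0,1]$. We first show that

$$
R_t\ge(c_k+k\eta)D_t
$$

after arbitrary play. This holds at $t=0$. By (4), the payout at any $s$ is at most $D_t(cm+1/G(c)+\eta)$. Since $c_k=c+1/G(c)$ and fees are nonnegative,

$$
R_{t+1}\ge D_t\big(c(1-m)+(k-1)\eta\big)\ge\big(c_{k-1}+(k-1)\eta\big)D_{t+1}\ge0.
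$$

This proves the invariant and the feasibility of the policy.

On a path satisfying the hypothesis, $D_0\ge\sum_{u<T}y_u$. Suppose $D_t\ge\sum_{t\le u<T}y_u$. Theorem 7(1) shows that date $t$ is secure and that $D_tm_c(s_t)\le y_t$. Hence $D_{t+1}\ge D_t-y_t$, and the induction continues.

*Lower bound.* We prove the following by induction on $k$. From any history with balance $R<c_kD$, the adversary can produce an insecure equilibrium on a continuation of $k$ quiet dates with total need less than $D$. For $k=0$ the statement is vacuous.

For $k\ge1$, choose $D'<D$ with $R<c_kD'$. Put $c=c_{k-1}$ and $b=R-cD'$, so that $b<D'/G(c)$. Theorem 7(2) gives a need $y\le D'$ and an equilibrium with one of two properties.

If the equilibrium is insecure, complete the path with sufficiently small needs. Otherwise, the new balance is less than

$$
R-cy-b=c(D'-y)\le c_{k-1}(D-y).
$$

For $k=1$ this is impossible. For $k>1$, apply the induction hypothesis with $D-y>0$.

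The argument allows each posted function to depend arbitrarily on earlier states. ∎

### A.6 Proof of Corollary 11

We first establish

$$
T\le c_TG(c_T),\qquad c_T\le c+\frac T{G(c)}\quad\text{for all }c\ge0. \tag{9}
$$

The first inequality follows from $T=\sum_{k<T}(c_{k+1}-c_k)G(c_k)$. For the second, suppose $c_k\le x:=c+k/G(c)$. Lemma 6 gives $c_{k+1}\le x+1/G(x)\le c+(k+1)/G(c)$.

Let $J(c)=\ln c+1/c-1$, which increases from $0$ to $\infty$ on $[1,\infty)$. For $c\ge1$,

$$
\frac{e^{nJ(c)}}{c}\le G(c)\le n\,e^{(n-1)J(c)}. \tag{10}
$$

For the lower bound, restrict the integral in (1) to $x\ge n(1-1/c)$. For the upper bound, use the tangent inequality $\ln(1+cz)\le J(c)+z$ with $z=x/n$.

*Part 1.* Since $c_T\ge1$ and $J(c)\le\ln c$, we have $T\le nc_T^n$. Also $n^{-1/n}\ge e^{-1/e}>2/3$, which gives the lower bound. Taking $c=eT^{1/n}$ in (9) and (10) gives $c_T\le2eT^{1/n}$.

*Part 2.* Dominated convergence gives $G(c)\sim\Gamma(n)(c/n)^{n-1}$ as $c\to\infty$. Since $c_k\to\infty$, it follows that $c_{k+1}^n-c_k^n\to n^n/\Gamma(n)$. Summing proves the claim.

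*Part 3.* If $c\ge1$ and $J(c)>\lambda$, then $T/G(c)\to0$ by (10), so $\limsup c_T\le c$. Conversely, $\ln T\le\ln(nc_T)+(n-1)J(c_T)$. Since $c_T$ is bounded, $\liminf J(c_T)\ge\lambda$. ∎

### A.7 Proof of Proposition 12

Suppose a monotone policy secures $\mathcal D(T,D)$. Fix $D'\in(D/2,D)$, and use quiet states with need $y=(D-D')/T$ at every date.

At any date, the adversary could substitute a need of at most $D'$ and remain in $\mathcal D(T,D)$. Lemma 18 therefore applies with bound $D'$. Adding the two optimality inequalities shows that a maximizer for $y<D'$ is at least as large as a maximizer for $D'$. By monotonicity its drain is also at least as large, and hence at least $D'$.

Thus $R_0\ge TD'$. Let $D'\uparrow D$. ∎

### A.8 Proof of Theorem 15

*Upper bound.* Let $c$ attain $C(K)$, and take $c',b',\tilde g$ from Lemma 8. Put $E_t=D-\sum_{u<t}y_u$. At date $t$, retain all fees and post $D_t\tilde g$, where $D_t=\min\{Ky_{t-1},E_t\}$, truncated at the balance. The equilibrium reveals $y_t=D_tm_{\tilde g}(s_t)$, so the policy can compute these quantities from participation.

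Start from $R_0=(c'+Kb')D+Kb'$. The invariant

$$
R_t\ge(c'+Kb')E_t+Kb'y_{t-1}
$$

implies $D_t\tilde g\le R_t$, so the truncation does not bind. The invariant is preserved because the payout is at most $c'y_t+Kb'y_{t-1}$. Every date is secure. Divide by $D$, let $D\to\infty$, and then let $c'\downarrow c$ and $b'\downarrow1/G(c)$.

*Lower bound.* Fix $0<C<C(K)$ and $0<\varepsilon<C(K)-C$. Consider a policy that secures $\mathcal C(K,D)$, and use only quiet states. Define the *excess* of a date as its drain minus $C$ times its need.

We claim that if the last need was $z$, and at least $z(K+\dots+K^k)$ of the allowance $D$ remains, then the adversary can obtain total excess at least $k\varepsilon z$ in $k$ dates. This is trivial for $k=0$. Assume it for $k$, and put $\lambda=k\varepsilon$.

- If $\lambda\le C$, apply Theorem 7(2) with bound $Kz$, slope $c=C-\lambda$ and $b=(\lambda+\varepsilon)z$. This is allowed because $K/G(c)\ge C(K)-c>\lambda+\varepsilon$. It gives a need $y\le Kz$ with excess above $(\lambda+\varepsilon)z-\lambda y$. The following $k$ dates add at least $\lambda y$.
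- If $\lambda>C$, choose $y=Kz$, with drain at least $y$ by Lemma 18. Including the following $k$ dates, the excess is at least $(1-C+\lambda)Kz\ge(K-C+\lambda)z$. This is at least $(\lambda+\varepsilon)z$, since $K\ge C(K)$.

This proves the claim.

Now form a cycle. Starting from last need $1$, play these $k$ dates and let $z$ be the final need. Then use the needs $\min\{1,Kz\},\min\{1,K^2z\},\dots$ until $1$ is reached. This return phase has nonnegative drains and total need at most $M=1+K/(K-1)$.

Choose $k$ with $k\varepsilon\ge CM$. Each cycle then has nonnegative excess, and its total need lies between $1$ and $M'=M+K+\dots+K^k$. Repeat cycles while at least $M'$ of the allowance remains. This shows that $R_0\ge C(D-M')$. Divide by $D$, let $D\to\infty$, and then let $C\uparrow C(K)$. ∎

### A.9 Proof of Theorem 16

*Sufficiency.* Let $\gamma=1+\beta/\kappa$ and $B=\gamma(I+1/q)$. Define $S(s)=\gamma/q$ for $s\le1$, and

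$$
S(s)=\gamma s^{1-N}\Big(\frac1q+\int_1^{s^{N+1}}\phi^{-1}(v^{-q})\,dv\Big)\quad\text{for }s\ge1.
$$

By Fubini's theorem, $\int_1^\infty\phi^{-1}(v^{-q})\,dv=I-1$. Hence $S(s)\le B\min\{1,s^{1-N}\}$. The revealed need is $m_S(s)=\gamma/s^2$ for $s<1$, and $m_S(s)=\gamma\phi^{-1}(s^{1-N})$ for $s\ge1$.

Post $W_t(s,F)=F+\min\{S(s),R_t\}$. While $R_t\ge B$, the truncation does not bind. Lemma 4 then gives $s>0$ and $m_F(s)+m_S(s)\le y_t$ in every equilibrium. By (3),

$$
s\ge\xi_t/\xi^{\rm FO},\qquad m_S(s)\le\gamma y_t.
$$

If $\xi_t\ge\xi^{\rm FO}$, the first inequality gives security. Otherwise $y_t\le1$, and the second does. Together they yield $s^{1-N}\le w_t$, so the drain is at most $Bw_t$. Starting from $B(L+1)$, the balance therefore never falls below $B$.

*Necessity.* Suppose that $I=\infty$ and that a policy secures $\mathcal V(\phi,L)$ from $R_0$. Choose $M>R_0$, and then $y_*\in(0,1/2)$ such that

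$$
\int_{y_*}^{1/2}(M\phi(y))^{-1/q}\,dy>(n-1)\,2^{1/(n-1)}. \tag{11}
$$

Consider a history of quiet states with total weight less than $1$. Appending any quiet state with need at most $1$, followed by sufficiently small needs, gives a path in $\mathcal V(\phi,L)$. Lemma 18 thus applies with $D=1$.

Let $U(y)=\max_v\{Z(v)-yv\}$, choose a maximizer $v(y)$, and let $\Delta(y)$ be its drain. The function $U$ is convex, with $U'(y)=-v(y)$ almost everywhere. Evaluating at $v(1)$ gives $U(y)\ge1-y$. Also $\Delta(y)\ge U(y)/v(y)^q$, so

$$
\Delta(y)^{-1/q}\le-U'(y)\,U(y)^{-1/q}
$$

almost everywhere. Since $1/q-1=1/(n-1)$, the integral of the right side over $[y_*,1/2]$ is at most

$$
(n-1)\,U(1/2)^{-1/(n-1)}\le(n-1)\,2^{1/(n-1)}.
$$

By (11), some $y\in[y_*,1/2]$ has $\Delta(y)>M\phi(y)$.

The adversary chooses this need and repeats. Each date adds weight $\phi(y)\ge\phi(y_*)$, so the total weight reaches $1$ after finitely many dates. The total drain then exceeds $M>R_0$, a contradiction. ∎

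### A.10 Proof of Proposition 17

*Part 1.* Under (5), $D_{t+1}$ is nondecreasing in $s_t$, because $m_c$ is nonincreasing. With later actions held fixed, all later rewards are nonnegative multiples of $D_{t+1}$. Thus increasing one's supply after a given state history never lowers one's later payoffs.

In an open-loop equilibrium, no validator can therefore improve its current payoff by supplying more. The first and last claims of Lemma 4 use only such deviations. Theorem 7(1) and the upper-bound proof of Theorem 10 apply unchanged.

*Part 2.* By (9), we can choose $c'>c_T$ and $b'>1/G(c_T)$ with $(c'+Tb')D\le R_0$. Let $W=D\tilde g$, with $\tilde g$ from Lemma 8. Its equilibria are secure and pay at most $(c'+Tb')D$ in total, so the truncation never binds along this play.

Suppose one validator deviates while the others keep their state-dependent actions. At each date, its payoff is at most what the same action would earn under the untruncated curve. That is at most its equilibrium payoff. No dynamic deviation is profitable.

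*Part 3.* Without truncation, past actions affect neither the state nor the curve. Each stage game has exactly one pure equilibrium, so backward induction gives a unique pure subgame-perfect equilibrium. Its total payout is at most $R_0$, as in part 2. ∎
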